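# Early stopping for boosting beyond a single kernel: A rigidity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over the unit ball of any normed function class attains the rate set by the localized Gaussian complexity of that ball. Early-stopped boosting attains the same rate in a reproducing kernel Hilbert space. We prove a converse. Suppose that the features lie in a Banach space whose type or cotype index differs from two, or in an $\ell_2$-sum of copies of any non-Hilbert space. Then there are regression problems of Sobolev complexity on which every boosting iterate, and every running average, misses the minimax rate by a power of the sample size. The failure already occurs when each step uses the better of two kernels, either of which is optimal alone. It also occurs for norms within a factor $1+\varepsilon$ of a kernel norm. We complement it with an upper bound valid in every geometry.

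## 1 Introduction

A norm on a function class gives two ways to regularize. One can penalize or constrain the norm. One can also run boosting, which repeatedly adds the element of the unit ball most correlated with the residual [5], and stop early. The first method is governed by the localized Gaussian complexity of the ball, whatever the norm [4, Ch. 13].

Wei, Yang and Wainwright [1] asked whether early stopping has an equally general characterization. They formulated boosting for an arbitrary normed class and answered positively for reproducing kernel Hilbert spaces (RKHS), building on [2, 3]. It is natural to expect the same for other norms. Forward stagewise regression often follows the Lasso path [6, 7], early-stopped boosting is consistent in great generality [8], and minimax rates hold under structural conditions on the path [9]. Moreover, early-stopped *mirror* descent attains the localized rate for arbitrary convex bodies [13, 14].

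The known negative results concern other quantities. The stagewise and Lasso paths can differ [7], and steepest descent need not converge to the interpolant of least norm [10]. Neither fact rules out equal statistical rates. The closest lower bounds are those for matching pursuit [11, 12], which count iterations in the noiseless $\ell_1$ problem and do not cover small step sizes. Hilbert norms have been characterized by symmetry of orthogonality [15] and by step-size stability of steepest descent [16], but these characterizations say nothing about rates of estimation.

We show that the positive answer of [1] depends on the norm being exactly Hilbertian. Among all mixed-norm geometries $\ell_q(X)$, early-stopped boosting attains the localized rate on all problems if and only if the geometry is a Hilbert space. In every other case it can lose a power of $n$, even if an oracle picks the step size and the stopping time. All these failures come from a single construction with two kernels.

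Section 2 sets up the problem, Section 3 states the theorems, and Section 4 gives their consequences. The proofs are in Section 5, with four lemmas deferred to the appendix.

## 2 Background and problem formulation

### 2.1 Boosting and early stopping

We observe $Y_i=f^*(x_i)+\xi_i$ for $i=1,\dots,n$, with fixed design and independent standard Gaussian noise. We identify functions with their values on the design, and write $\langle f,g\rangle_n=\frac1n\sum_i f(x_i)g(x_i)$.

A *geometry* is a real Banach space $Z$. A *feature map* assigns to each $x_i$ a vector $\Phi(x_i)$ in the unit ball of $Z$. It defines the class $\mathcal F$ of functions $f_w=\langle w,\Phi(\cdot)\rangle$, $w\in Z^*$, with norm
$$\|f\|_{\mathcal F}=\min\{\|w\|_{Z^*}:f_w=f\}\ \ge\ \|f\|_n .$$
Least-squares boosting with step size $\alpha\in(0,1]$, normalized as in [1], starts at $f^0=0$ and sets
$$d^t\in\operatorname*{arg\,max}_{\|d\|_{\mathcal F}\le1}\langle f^t-Y,d\rangle_n,\qquad J_t=\langle f^t-Y,d^t\rangle_n,\qquad f^{t+1}=f^t-\alpha J_td^t. \tag{1}$$
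If $Z$ is a Hilbert space, this is kernel boosting, $f^{t+1}=f^t-\alpha K(f^t-Y)$, where $K_{ij}=\langle\Phi(x_i),\Phi(x_j)\rangle/n$. Taking $Z$ to be $c_0$, $\ell_1$ or the trace class gives greedy coordinate descent, sign descent or spectral descent, respectively.

The *oracle error* $\rho_n^2$ is the infimum of $\|\hat f-f^*\|_n^2$ over all iterates $\hat f=f^T$ and all averages $\hat f=\frac1T\sum_{t=1}^Tf^t$. The infimum also ranges over all $\alpha\in(0,1]$ and all choices of maximizers. Thus $\rho_n^2$ is a lower bound on the error of every stopping rule.

### 2.2 Localized complexity

Let
$$\mathcal G_n(\delta)=\mathbb E\sup\{\langle\xi,f\rangle_n:\ \|f\|_{\mathcal F}\le1,\ \|f\|_n\le\delta\},\qquad \delta_n=\inf\{\delta>0:\mathcal G_n(\delta)\le\delta^2\}.$$
If $\|f^*\|_{\mathcal F}\le1$, least squares over the unit ball has risk at most a universal multiple of $\delta_n^2+1/n$, in every geometry [4, Ch. 13].

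We ask much less of boosting. Call $Z$ **admissible** if for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
$$\mathbb E\rho_n^2\le C_\varepsilon\, n^\varepsilon\,(\delta_n^2+1/n)$$
for all $n$, all feature maps into $Z$, and all targets with $\|f^*\|_{\mathcal F}\le1$.

Write $r_n(\beta)=n^{-2\beta/(2\beta+1)}$. For a kernel matrix with eigenvalues $\mu_j\asymp j^{-2\beta}$, $\beta>1/2$, both $\delta_n^2$ and the minimax risk over the unit ball are of order $r_n(\beta)$ [1, 4].

### 2.3 Two-kernel geometries

Let $N$ be a norm on $\mathbb R^2$ with $N(s_1,s_2)=N(|s_1|,|s_2|)$. The space $\ell_2\oplus_N\ell_2$ has norm $N(\|z_1\|_2,\|z_2\|_2)$. A feature map into it defines two kernels, and $N$ determines how (1) combines them. We call $N$ *Euclidean* if $N(s)^2=a_1s_1^2+a_2s_2^2$ for some $a_1,a_2>0$. In that case the two kernels merge into one.

A space $Z_0$ is *finitely representable* in $Z$ if every finite-dimensional subspace of $Z_0$ embeds linearly in $Z$ with distortion arbitrarily close to one.

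## 3 Main results

### 3.1 Polynomial separation from penalization

**Theorem 1.** *Let $N$ be non-Euclidean and let $\beta>1/2$. There are $\beta'\in(0,\beta)$, $c>0$ and $n_0$, depending only on $(N,\beta)$, with the following property. If $\ell_2\oplus_N\ell_2$ is finitely representable in $Z$ and $n\ge n_0$, there are a feature map into $Z$ and a target with $\|f^*\|_{\mathcal F}\le1$ such that:*

*(a) The norm $\|\cdot\|_{\mathcal F}$ is equivalent, uniformly in $n$, to a kernel norm with eigenvalues $\mu_j\asymp j^{-2\beta}$. In particular, $\delta_n^2$ and the minimax risk are of order $r_n(\beta)$.*

*(b) With probability at least $0.99$, we have $\rho_n^2\ge c\,r_n(\beta')$.*

*Hence $Z$ is not admissible.*

The mechanism is as follows. When the eigenvalues form widely separated levels, boosting removes the error one level at a time. In a Hilbert space the successive displacements are nearly orthogonal. With a non-Euclidean $N$, removing one unit of coefficient error from a level can deposit more than one unit on later levels. The error then grows geometrically in $\|\cdot\|_{\mathcal F}$ across order $\log n$ levels. By the time the bias is small, too much noise has been fitted.

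Separated eigenvalues were used in [17] to bound the path length of gradient descent from below. To amplify an arbitrarily small departure from the Euclidean norm, we use the harmonic kernel behind the unboundedness of triangular truncation [18].

### 3.2 An upper bound in every geometry

A *norming pair* is a pair $(z,w)\in Z\times Z^*$ with $\|z\|=\|w\|=\langle w,z\rangle=1$. Let $\vartheta(Z)\in[0,1]$ be the least nonnegative number such that
$$\langle w,z'\rangle\,\langle w',z\rangle\ge-\vartheta(Z)\quad\text{for all norming pairs }(z,w),(z',w'). \tag{2}$$

**Theorem 2.** *There is a universal $c>0$ such that the following holds. Let $\vartheta=\vartheta(Z)$ and $\|f^*\|_{\mathcal F}\le1$, and let $\delta\in(0,1]$ satisfy $\mathcal G_n(\delta^{1+\vartheta})\le\delta^{2+\vartheta}$. With probability at least $1-e^{-n\delta^2/2}$, every run of (1) with $\alpha\le c/\log(2/\delta)$ has an iterate with $\|f^t-f^*\|_n\le16\delta$.*

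For a Hilbert space $\vartheta=0$, and we recover the critical inequality of [1, 2]. For the classes of Theorem 1, the bound on the squared error is of order $r_n(\beta/(1+\vartheta))$. So boosting loses a positive part of the smoothness there, but no more than half.

If $Z$ is $(1+\varepsilon)$-isomorphic to a Hilbert space, the two factors in (2) differ by $O(\sqrt\varepsilon)$, so $\vartheta=O(\varepsilon)$. The gap $\beta-\beta'$ must therefore depend on $N$.

## 4 Consequences for various function classes

For infinite-dimensional $Z$, let $p_Z$ be the supremum of its Rademacher types and $q_Z$ the infimum of its cotypes.

**Corollary 1 (Rigidity).**

*(a) If an infinite-dimensional space $Z$ is admissible, then $p_Z=q_Z=2$. This excludes $c_0$, and also $\ell_q$, $L_q[0,1]$ and the Schatten class $S_q$ for every $q\ne2$, under any equivalent norm.*

*(b) Let $X\ne\{0\}$ be a Banach space and $1\le q\le\infty$. Then $\ell_q(X)$ is admissible if and only if $q=2$ and the norm of $X$ comes from an inner product.*

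*(c) The space $\ell_2\oplus_N\ell_2$ is admissible if and only if $N$ is Euclidean.*

The choice $N(s)=\max(|s_1|,|s_2|)$ gives a concrete instance.

**Corollary 2 (The better of two kernels).** *For each $\beta>1/2$ there is $\beta'<\beta$ such that, for all large $n$, there are normalized kernel matrices $K_1,K_2$ and a target with the following properties. Boosting with either kernel alone has expected oracle error $O(r_n(\beta))$. The greedy update*
$$f^{t+1}=f^t-\alpha K_{i_t}(f^t-Y),\qquad i_t\in\operatorname*{arg\,max}_{i\in\{1,2\}}\ \langle f^t-Y,K_i(f^t-Y)\rangle_n,$$
*has expected oracle error at least $c\,r_n(\beta')$.*

**Corollary 3 (Instability).** *For each $\beta>1/2$ and $\varepsilon>0$ there is $\beta'<\beta$ such that, for all large $n$, there are a target, an RKHS $\mathscr H$ and a class $\mathcal F$ with*
$$\|f\|_{\mathcal F}\le\|f\|_{\mathscr H}\le(1+\varepsilon)\|f\|_{\mathcal F}\quad\text{for all }f,$$
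*for which the expected oracle error is $O(r_n(\beta))$ in $\mathscr H$ and at least $c\,r_n(\beta')$ in $\mathcal F$.*

Consequently, no complexity measure whose order is preserved by equivalent norms can characterize the error of early-stopped boosting. This rules out localized Gaussian and Rademacher complexities, as well as metric entropy.

## 5 Proof of main results

### 5.1 Proof of Theorem 1

Let $\mathbb S$ be the Hilbert space of square-summable sequences $g=(g_1,g_2,\dots)$ with entries $g_k\in\ell_2$. We call $g_k$ the $k$th *level* of $g$, and write $g_{\le k}$ and $g_{>k}$ for its truncations. Unmarked norms are Hilbert norms. Let $\iota_ku\in\mathbb S$ equal $u$ at level $k$ and zero elsewhere. Given numbers $m_1,\dots,m_L$, define
$$D_ku=\iota_ku-\sum_{j=1}^Lm_j\,\iota_{k+j}u .$$

The first lemma contains all the geometry. It says that the steepest direction for a gradient $\iota_ku$ is $D_ku$.

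**Lemma 1.** *Let $N$ be non-Euclidean. There exist*

- *a linear map $U=(U_1,U_2):\mathbb S\to\ell_2\oplus_N\ell_2$ with $\|U_ig\|\asymp\|g\|$ for $i=1,2$,*
- *numbers $m_1,\dots,m_L\ge0$ with $m_1,m_L>0$ and $\sum_jm_j>1$,*
- *numbers $\omega_k>0$ taking at most two values, and a function $\varpi$ with $\varpi(r)\to0$ as $r\to0$,*

*such that the norm $\|g\|_0:=N(\|U_1g\|,\|U_2g\|)$ satisfies*
$$0\le\|\iota_ku+h\|_0-\omega_k\big(1+\langle D_ku,h\rangle\big)\le\varpi(\|h\|)\,\|h\| \tag{3}$$
*for all $k$, all unit vectors $u\in\ell_2$ and all $h\in\mathbb S$.*

Let $\gamma>1$ solve $\sum_jm_j\gamma^{-j}=1$, and put $p_j=\sum_{i>j}m_i\gamma^{j-i}$ for $j\ge0$. Then $p_0=1$, and $p_j=0$ for $j\ge L$.

**The regression problem.** Let $Q$ be a large integer, and set $\Lambda=Q^{2\beta}$ and $\lambda_k=\Lambda^{-k}$. Below, $o(1)$ tends to zero as $Q\to\infty$, uniformly in $n$, $\alpha$, the run, and all indices. Constants $c,C$ depend only on $(N,\beta)$, while $c_Q,C_Q$ may also depend on $Q$. At the end, $Q$ is fixed in terms of $(N,\beta)$. Note that $Q/\Lambda=o(1)$.

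Write $n=n_1+\dots+n_{k_{\max}}$, where $n_k=Q^k$ for $k<k_{\max}$ and $1\le n_{k_{\max}}\le Q^{k_{\max}}$. Let $E\subset\mathbb S$ be the $n$-dimensional subspace that uses the first $n_k$ coordinates of each level $k\le k_{\max}$. By finite representability, there is a linear map $V:E\to Z$ such that $\|g\|_*:=\|Vg\|_Z$ satisfies
$$\|g\|_0\le\|g\|_*\le(1+1/Q)\|g\|_0 .$$
Let $\|\cdot\|_\circ$ be the norm on $E$ dual to $\|\cdot\|_*$. Both norms are within a factor $C_0\ge1$ of $\|\cdot\|$, where $C_0$ depends only on $N$.

Number the coordinates of $E$ level by level, and put $\mu_j=\lambda_k$ when coordinate $j$ lies in level $k$. Let $\phi_1,\dots,\phi_n$ be the discrete cosine basis, which is orthonormal for $\langle\cdot,\cdot\rangle_n$ and bounded by $\sqrt2$. Define
$$\Phi(x_i)=V\big(\sqrt{\mu_j}\,\phi_j(x_i)\big)_{j\le n}.$$
Since $\sum_j\mu_j=o(1)$, these vectors lie in the unit ball of $Z$. The class $\mathcal F$ consists of the functions $f_\theta=\sum_j\sqrt{\mu_j}\,\theta_j\phi_j$ with $\theta\in E$, and $\|f_\theta\|_{\mathcal F}=\|\theta\|_\circ$ by Hahn–Banach. For fixed $Q$ we have $\mu_j\asymp j^{-2\beta}$, which proves (a).

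Write $f^t-f^*=f_{\theta^t}$. We choose the target by setting
$$\theta^0=\sum_{j\ge0}p_j\,\iota_{1+j}v^1,$$
where $v^1$ is a nonzero multiple of the first coordinate vector. The multiple can be any constant small enough that $C_0\|\theta^0\|\le1$.

Write the noise as $\xi=f_\zeta$, and put $\nu_k^2=Q^k/(n\lambda_k)$. The variable $n\lambda_k\|\zeta_k\|^2$ is chi-squared with $n_k$ degrees of freedom. By Chebyshev's inequality, with probability at least $1-\sum_k8Q^{-k}\ge0.99$,
$$\|\zeta_k\|^2\le2\nu_k^2\quad(k\le k_{\max}),\qquad \|\zeta_k\|^2\ge\nu_k^2/2\quad(k<k_{\max}). \tag{4}$$
From now on we assume (4) and fix an arbitrary run of (1). The rest of the argument is deterministic.

In coordinates, the run is
$$g^t_k=\lambda_k(\theta^t_k-\zeta_k),\qquad J_t=\|g^t\|_*=\langle g^t,d^t\rangle,\qquad\|d^t\|_\circ\le1,\qquad\theta^{t+1}=\theta^t-\alpha J_td^t .$$
We follow it through the partial residuals
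$$F_k(\theta)=\sum_{l\le k}\lambda_l\|\theta_l-\zeta_l\|^2,\qquad F_k(t)=F_k(\theta^t),\qquad F_0=0.$$

The next lemma describes the phase in which level $k$ is fitted.

**Lemma 2.** *Let $t_k$ be an iteration and $X_k=\|\theta^{t_k}\|$. Suppose that*
$$k+L<k_{\max},\qquad\nu_{k+1}\le X_k,\qquad F_{k-1}(t_k)\le\Lambda^{-1/2}\lambda_kX_k^2 .$$
*Let $t_{k+1}$ be the first $t\ge t_k$ with $F_k(t)\le\Lambda^{-1/2}\lambda_{k+1}X_k^2$. Then, with sums over $t_k\le t<t_{k+1}$:*

*(i) $\alpha(t_{k+1}-t_k)\le C(\log\Lambda)/\lambda_k$, $\ \sum\alpha J_t\le CX_k$, and $\sum\alpha J_t^2\le2\lambda_kX_k^2$.*

*(ii) $\theta^t=\theta^{t_k}-D_k(\theta^{t_k}_k-\theta^t_k)+o(X_k)$ for $t_k\le t\le t_{k+1}$.*

*(iii) $\|\theta^{t_{k+1}}_{\le k}\|=o(X_k)$.*

The third lemma shows that the errors in (ii) do not destroy the growth. For square-summable sequences $y=(y_j)_{j\ge0}$ in $\ell_2$, define $(Sy)_j=y_{j+1}+m_{j+1}y_0$, with $m_j=0$ for $j>L$. Write $p\otimes v=(p_jv)_{j\ge0}$.

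**Lemma 3.** *Let $\epsilon$ be sufficiently small. Suppose that a finite sequence satisfies $y^1=p\otimes v^1$ and $\|y^{k+1}-Sy^k\|\le\epsilon\|y^k\|$. Then there are $v^k\in\ell_2$ with*
$$\|y^k-p\otimes v^k\|\le C\epsilon\|y^k\|,\qquad\big|\|y^{k+1}\|-\gamma\|y^k\|\big|\le C\epsilon\|y^k\| .$$

The last lemma shows that fitted levels stay fitted.

**Lemma 4.** *Let $C_1=1+16C_0^4$. For all $k\le k_{\max}$ and $s\le t$,*
$$\lambda_kF_k(t)\le\sum_{l=k}^{k_{\max}}C_1^{\,l-k}\lambda_lF_l(s).$$

We now deduce part (b) in three steps.

**Step 1: The coefficient error grows.** Start from $t_1=0$ and apply Lemma 2 for as long as $\nu_{k+1}\le X_k$. Put $y^k=(\theta^{t_k}_{k+j})_{j\ge0}$. Parts (ii) and (iii) give $y^{k+1}=Sy^k+o(X_k)$. Inductively $X_k\le2\|y^k\|$, so Lemma 3 applies with $\epsilon=o(1)$. Together with (iii), it yields
$$\theta^{t_k}=\sum_{j\ge0}p_j\,\iota_{k+j}v^k+o(X_k),\qquad\|v^k\|\asymp X_k,\qquad X_{k+1}=(\gamma+o(1))X_k . \tag{5}$$

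The other two hypotheses of Lemma 2 persist. The residual condition holds because $X_{k+1}\ge X_k$. For the condition on $k$, the inequalities $\nu_{k+1}\le X_k\le(2\gamma)^k$ imply $Q^{2k}\le n$ when $Q$ is large. Since $n\le2Q^{k_{\max}}$, this gives $k+L<k_{\max}$ for large $n$.

The induction therefore ends at the first index $M$ with $X_M<\nu_{M+1}$. By (5), $X_M^2\ge c\gamma^M$, so $Q^{(2\beta+1)M}\ge c_Q\,n\gamma^M$. Hence
$$\frac{Q^M}{n}\ge c_Q\,r_n(\beta'),\qquad\text{where }\ \beta'=\beta-\frac{\log\gamma}{2\log Q}. \tag{6}$$
In particular, $M\to\infty$ with $n$. We also have $\nu_M\le X_{M-1}\le X_M\le C_Q\nu_M$. It remains to show that every iterate and every average has squared error at least $c_QQ^M/n$.

We first record two facts about each phase $k<M$. By (5) and (iii), level $k$ moves by at least $cX_k$, so $\sum\alpha J_t\ge cX_k$. Comparing this with the bound on $\sum\alpha J_t^2$, once directly and once by Cauchy–Schwarz, gives
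$$\min_{t_k\le t<t_{k+1}}J_t\le C\lambda_kX_k,\qquad\alpha(t_{k+1}-t_k)\ge c/\lambda_k . \tag{7}$$
With (i), it follows that $t_k/t_{k+1}=o(1)$.

Let $\hat\theta$ denote either $\theta^T$ or $\frac1T\sum_{t=1}^T\theta^t$.

**Step 2: For $T\le t_M$, the bias is large.** For $k\le M-2$, define the linear map
$$\psi_k(\theta)=\sum_{j=0}^{L+1}\gamma^{-j}\theta_{k+j}.$$
By the choice of $\gamma$, it vanishes on the ranges of $D_k$ and $D_{k+1}$. So (ii) and (5) give
$$\psi_k(\theta^t)=\Big(\sum_j\gamma^{-j}p_j\Big)v^k+o(X_k)\qquad\text{for }t_k\le t\le t_{k+2}. \tag{8}$$

Choose $k\le M-2$ with $t_{k+1}\le T\le t_{k+2}$, or take $k=1$ if $T\le t_2$. The iterates before $t_k$ have norm at most $CX_k$, and they carry weight $o(1)$ in the average. Hence (8) also holds for $\hat\theta$, and so $\|\hat\theta_{\le k+L+1}\|\ge cX_k$. Since $\lambda_kX_k^2$ decreases in $k$,
$$\|f_{\hat\theta}\|_n^2\ge c\lambda_{k+L+1}X_k^2\ge c_Q\lambda_MX_M^2\ge c_Q\,Q^M/n .$$

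**Step 3: For $T>t_M$, the noise has been fitted.** Put $\Gamma=\lambda_M^2\nu_M^2=\lambda_MQ^M/n$. By (7), some $s\in[t_{M-1},t_M)$ has $J_s^2\le C_Q\Gamma$. For $l\le M$, this gives
$$\lambda_lF_l(s)\le\|g^s\|^2\le C_Q\Gamma .$$
For $l>M$, we use (4) and $\|\theta^s\|\le CX_M$ to get
$$F_l(s)\le F_M(s)+2\lambda_M\|\theta^s\|^2+2\sum_{j\le l}\lambda_j\|\zeta_j\|^2\le C_Q\,Q^l/n,$$
that is, $\lambda_lF_l(s)\le C_Q\Gamma\,(Q/\Lambda)^{l-M}$.

Take $Q$ so large that $C_1Q/\Lambda\le1/2$. For $k=M-r\ge1$ with $r\ge0$, Lemma 4 gives
$$\lambda_kF_k(t)\le C_QC_1^{\,r}\,\Gamma\qquad\text{for all }t\ge s. \tag{9}$$
For the earlier iterates, (i) and (7) give
$$\frac1T\sum_{t<s}\sqrt{\lambda_kF_k(t)}\le\frac{C_0}{\alpha T}\sum_{t<s}\alpha J_t\le C\lambda_{M-1}X_M\le C_Q\sqrt\Gamma .$$
Since $\sqrt{F_k}$ is convex, (9) holds for $\hat\theta$ as well, with a larger $C_Q$. Dividing by $\lambda_k$, we obtain $F_k(\hat\theta)\le C_Q2^{-r}Q^k/n$.

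Fix $r$ with $C_Q2^{-r}\le1/25$, and take $n$ large enough that $M>r$. By (4),
$$\|f_{\hat\theta}\|_n\ge\sqrt{\lambda_k}\,\|\zeta_k\|-\sqrt{F_k(\hat\theta)}\ge\tfrac12\sqrt{Q^{M-r}/n}.$$
Together with Step 2 and (6), this proves (b). ∎

### 5.2 Proof of Theorem 2

We trade growth of the norm against decay of the residual, an idea due to DeVore and Temlyakov [19] for matching pursuit.

The supremum of $\langle\xi,f\rangle_n$ over $\{\|f\|_{\mathcal F}\le\delta^{-\vartheta},\ \|f\|_n\le\delta\}$ has mean at most $\delta^2$. By Gaussian concentration and homogeneity, with the stated probability,
$$|\langle\xi,f\rangle_n|\le2\max\{\delta\|f\|_n,\ \delta^{2+\vartheta}\|f\|_{\mathcal F}\}\quad\text{for all }f\in\mathcal F. \tag{10}$$

Put $h^t=f^t-f^*$, $R_t=\|h^t\|_{\mathcal F}$ and $e_t^2=\|h^t\|_n^2-2\langle\xi,h^t\rangle_n$. Suppose, for a contradiction, that $\|h^t\|_n>16\delta$ for all $t$. We show by induction that $R_t\le4\delta^{-\vartheta}$.

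Assume this up to time $t$. Then (10) gives
$$e_t^2\in[\tfrac34,\tfrac54]\,\|h^t\|_n^2,\qquad J_t\le2e_t,\qquad\langle f^t-Y,h^t\rangle_n\ge e_t(e_t-4\delta).$$
Also $(2-\alpha)\alpha J_t^2\le e_t^2-e_{t+1}^2\le2\alpha J_t^2$. For small $\alpha$, it follows that $e_{t+1}\ge8\delta$ and
$$P:=\langle f^t-Y,h^{t+1}\rangle_n\ge(1-8\alpha)\,e_t(e_t-4\delta)>0 .$$

The space $\mathcal F$ is the dual of the span of the features. Let $z$ be a unit vector in this span with $\langle h^{t+1},z\rangle=R_{t+1}$, and let $g=\frac1n\sum_i(f^t(x_i)-Y_i)\Phi(x_i)$. By Hahn–Banach, (2) applies to the pairs $(g/J_t,d^t)$ and $(z,h^{t+1}/R_{t+1})$. It gives $\langle d^t,z\rangle\ge-\vartheta J_tR_{t+1}/P$. Hence
$$R_t\ge\langle h^t,z\rangle\ge R_{t+1}\big(1-\vartheta\alpha J_t^2/P\big).$$
The ratio $\alpha J_t^2/P$ is at most $C\alpha$, and also at most $(1+C\alpha)(e_t-e_{t+1})/(e_t-4\delta)$. Therefore
$$\log\frac{R_{t+1}}{R_t}\le\vartheta(1+C\alpha)\log\frac{e_t-4\delta}{e_{t+1}-4\delta}.$$
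Since $R_0\le1$ and $e_0\le2$, summing gives $R_{t+1}\le(2/\delta)^{\vartheta(1+C\alpha)}\le4\delta^{-\vartheta}$. This completes the induction.

Now $J_t\ge\langle f^t-Y,h^t\rangle_n/R_t\ge\delta^{2+\vartheta}$ for all $t$. So the positive quantity $e_t^2$ falls by a fixed amount at every step, a contradiction. ∎

### 5.3 Proof of the corollaries

Hilbert spaces are admissible. To see this, apply Theorem 2 with $\vartheta=0$ to each $\delta\in(\delta_n,1]$, and integrate the tail bound using $\rho_n\le1$. With Theorem 1, this proves Corollary 1(c).

By Dvoretzky's theorem [20], $\ell_2$ is finitely representable in every infinite-dimensional Banach space. Hence $\ell_2\oplus_q\ell_2$ is finitely representable in $\ell_q\oplus_q\ell_q=\ell_q$. By the Maurey–Pisier theorem [21], $\ell_{p_Z}$ and $\ell_{q_Z}$ are finitely representable in $Z$. Theorem 1 now gives Corollary 1(a), and also 1(b) for $q\ne2$.

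It remains to treat $\ell_2(X)$ when $X$ is not a Hilbert space. Let $G_1,G_2$ be independent standard Gaussians. Some $a,b\in X$ satisfy
$$\mathbb E\|G_1a+G_2b\|_X^2\ne\|a\|_X^2+\|b\|_X^2,$$
since otherwise rotating $(G_1,G_2)$ by $\pi/4$ would give the parallelogram law. Thus $N(s)^2=\mathbb E\|s_1G_1a+s_2G_2b\|_X^2$ defines a non-Euclidean norm. For independent isonormal Gaussian processes $W_1,W_2$ on $\ell_2$, the map
$$(z_1,z_2)\mapsto W_1(z_1)a+W_2(z_2)b$$
embeds $\ell_2\oplus_N\ell_2$ isometrically in $L_2(X)$. Approximation by simple functions shows that $L_2(X)$ is finitely representable in $\ell_2(X)$. So Theorem 1 applies.

For Corollary 2, take $Z=\ell_2\oplus_\infty\ell_2$ and $V=U|_E$ in Section 5.1. Let $K_1,K_2$ be the kernel matrices of the two components of $\Phi$. The displayed update is then a run of (1). Since $\|U_ig\|\asymp\|g\|$, each of the two kernel norms of $f_\theta$ is equivalent to $\|\theta\|$. For small $v^1$ the target lies in both unit balls, and Theorem 2 gives the rate $r_n(\beta)$ for either kernel.

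For Corollary 3, take $Z=\ell_2\oplus_q\ell_2$ with $q<2$ and $2^{1/q-1/2}\le1+\varepsilon$. Let $\mathscr H$ be defined by the same features, viewed in $\ell_2\oplus_2\ell_2$, and argue in the same way. ∎

## 6 Discussion

The guarantee for penalized least squares changes only by constants when the norm is replaced by an equivalent one. The guarantee for early-stopped boosting can change by a power of $n$. Since early-stopped mirror descent attains the localized rate in every geometry [14], the loss comes from the greedy choice of direction.

Our lower bound is a worst case over feature maps, for squared loss and constant step sizes. It does not preclude optimal rates for particular dictionaries. The gap $\beta-\beta'$ that we obtain is small, and its best value is open.

The classification of arbitrary Banach spaces is also incomplete. Finite-dimensional spaces are admissible, since boosting there converges to ordinary least squares. We do not decide in general the infinite-dimensional spaces in which no non-Euclidean sum $\ell_2\oplus_N\ell_2$ is finitely representable. All such spaces have $p_Z=q_Z=2$.

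## Appendix A: Proof of technical lemmas

### A.1 Proof of Lemma 1

**Two local inner products.** At a point $s\in(0,\infty)^2$ where $N$ is differentiable, put $\kappa_i(s)=N(s)\,\partial_iN(s)/s_i\ge0$. By Euler's identity, $\sum_i\kappa_i(s)s_i^2=N(s)^2$.

Suppose that all the vectors $\kappa(s)$ were proportional to one vector $\bar\kappa$. Then $\log N(s)^2$ and $\log\sum_i\bar\kappa_is_i^2$ would have the same gradient almost everywhere. Both are locally Lipschitz, so $N$ would be Euclidean. Hence there are differentiability points $s^0,s^1\in(0,\infty)^2$ with $N(s^a)=1$ such that $\kappa^0=\kappa(s^0)$ and $\kappa^1=\kappa(s^1)$ are linearly independent.

For $u,v\in\mathbb R^2$, write $[u,v]_a=\sum_i\kappa^a_iu_iv_i$. The ratio
$$\frac{[u,v]_0\,[u,v]_1}{[u,u]_0\,[v,v]_1}$$
equals one at $u=v=(1,1)$. Its gradient in $v$ at that point is $\kappa^0/\|\kappa^0\|_1-\kappa^1/\|\kappa^1\|_1\ne0$. After a perturbation and rescaling, we obtain $b^0,b^1\in(0,\infty)^2$ with $[b^a,b^a]_a=1$, and $\tau\in(0,1)$, such that the positive numbers $c_a=\tau[b^0,b^1]_a$ satisfy $c_0c_1>1$.

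For $i=1,2$, define three $2\times2$ matrices indexed by $\{0,1\}$:

- $W_i$ is diagonal, with $W_i(a,a)=(s^a_i)^2$.
- $B_i$ has diagonal entries $(b_i^a)^2$ and off-diagonal entries $-\tau b_i^0b_i^1$. It is positive definite.
- $E_i$ is antisymmetric, and $\sum_i\kappa_i^aE_i(1-a,a)=-c_a$ for $a=0,1$. These two equations are solvable because $\kappa^0,\kappa^1$ are independent.

By construction,
$$\sum_i\kappa_i^aW_i(a,a)=\sum_i\kappa_i^aB_i(a,a)=1,\qquad\sum_i\kappa_i^aB_i(1-a,a)=-c_a . \tag{11}$$

**Two Gram matrices.** Let $L$ be a large odd integer and $H=\sum_{j\le L}1/j$. For $l,k\ge1$, set $A_{lk}=1/(H(l-k))$ if $1\le|l-k|\le L$, and $A_{lk}=0$ otherwise. Set $R_{lk}=|A_{lk}|$.

The sums $\sum_{j\le L}\sin(jx)/j$ are bounded, and the sums $\sum_{j\le L}\cos(jx)/j$ are bounded below, uniformly in $L$ and $x$ [22]. As operators on $\ell_2$, the Toeplitz matrices $A$ and $R$ therefore satisfy
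$$\|A\|\le C/H,\qquad-(C/H)I\preceq R\preceq2I .$$

Let $[k]\in\{0,1\}$ be the parity of $k$. For a $2\times2$ matrix $P$, let $R\circ P$ have entries $R_{lk}P([l],[k])$, and define $A\circ P$ likewise. Let $\mathcal W_i$ be diagonal with entries $W_i([k],[k])$. Define the bounded symmetric operators
$$G_i=\mathcal W_i+R\circ(B_i-W_i)+A\circ E_i .$$

Choose $\eta\in(0,1)$, independent of $L$, with $B_i\succeq\eta W_i$ for $i=1,2$. We have three bounds:

- The entries of $R$ at even lags have row sums at most one, so $R\circ W_i\preceq\mathcal W_i$.
- By the Schur product theorem, $R\circ(B_i-\eta W_i)\succeq-(C/H)I$.
- $A\circ E_i$ is a combination of two compressions of $A$, so $\|A\circ E_i\|\le C/H$.

It follows that $G_i\succeq\eta\mathcal W_i-(C/H)I$. Fix $L$ so large that both $G_i$ are bounded below by a positive multiple of $I$.

**The embedding.** Choose vectors $h_{ik}\in\ell_2$ with $\langle h_{il},h_{ik}\rangle=G_i(l,k)$. Identify $\ell_2\otimes\ell_2$ with $\ell_2$, and put
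$$\omega_k=\sqrt{c_{[k]}},\qquad U_ig=\sum_k\omega_k\,h_{ik}\otimes g_k,\qquad m_j=\frac{2\sqrt{c_0c_1}}{Hj}\,\mathbf 1\{j\text{ odd},\ j\le L\}.$$
Then $\|U_ig\|\asymp\|g\|$. The odd terms make up at least half of $H$, so $\sum_jm_j\ge\sqrt{c_0c_1}>1$.

Fix $k$, let $a=[k]$, and let $u$ be a unit vector. The two components of $U\iota_ku$ have lengths $\omega_ks_1^a$ and $\omega_ks_2^a$. So this point has norm $\omega_k$, and the norm is Fréchet differentiable there, with derivative
$$w=(\kappa_1^a\,h_{1k}\otimes u,\ \kappa_2^a\,h_{2k}\otimes u).$$
By (11) and the choice of $E_i$,
$$\sum_i\kappa_i^aG_i(l,k)=\begin{cases}1,&l=k,\\-c_a(R_{lk}+A_{lk}),&l-k\text{ odd},\\0,&\text{otherwise.}\end{cases}$$
The sum $R_{lk}+A_{lk}$ equals $2/(H(l-k))$ for $0<l-k\le L$ and vanishes otherwise. Hence $\langle w,Uh\rangle=\omega_k\langle D_ku,h\rangle$ for all $h\in\mathbb S$.

Convexity gives the lower bound in (3), and differentiability gives the upper bound. One modulus $\varpi$ works for all $(k,u)$, because every point $U\iota_ku$ is the image of one of two fixed points under a linear isometry of $\ell_2\oplus_N\ell_2$ onto itself. ∎

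### A.2 Proof of Lemma 2

Expanding the square shows that, at every iteration,
$$F_k(t)-F_k(t+1)\ge\alpha J_t\big(2J_t-2C_0\|g^t_{>k}\|-C_0^2\lambda_1J_t\big). \tag{12}$$
We also always have $\lambda_kF_k(t)\le\|g^t_{\le k}\|^2$.

Write $X=X_k$. By (4) and $\nu_{k+1}\le X$, we have $\|\zeta_{\le k}\|=o(X)$ and $\sum_{l>k}\lambda_l\|\zeta_l\|\le C\lambda_{k+1}X$. The hypothesis on $F_{k-1}$ gives
$$\sqrt{F_k(t_k)/\lambda_k}\le\|\theta_k^{t_k}-\zeta_k\|+o(X)\le(1+o(1))X. \tag{13}$$

Put $C_2=1+2C_0/\min_l\omega_l$. Consider $t\in[t_k,t_{k+1})$ with $\|\theta^t\|\le C_2X$. Then
$$\|g^t_{>k}\|\le C\lambda_{k+1}X,\qquad\|g^t_{\le k}\|\ge\sqrt{\lambda_kF_k(t)}\ge\Lambda^{1/4}\lambda_{k+1}X .$$
So $\|g^t_{>k}\|=o(J_t)$, and (12) becomes
$$F_k(t)-F_k(t+1)\ge(2-o(1))\,\alpha J_t^2. \tag{14}$$

The lower bound in (3) says that $\|g\|_0\ge\omega_k\langle D_ku,g\rangle$ for every $g$ and every unit $u$. Applied to $g^t_{\le k}$, it gives $\omega_k\|g_k^t\|\le(1+o(1))J_t$. Therefore
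$$\lambda_kF_k(t)\le\|g_k^t\|^2+\Lambda^{-1}\|g^t\|^2\le(1+o(1))\,J_t^2/\omega_k^2 . \tag{15}$$
Combining (14) and (15),
$$\alpha J_t\le(1+o(1))\,\frac{\sqrt{F_k(t)}-\sqrt{F_k(t+1)}}{\omega_k\sqrt{\lambda_k}} . \tag{16}$$
Summing (16) and using (13) shows, by induction on $t$, that $\|\theta^t\|\le C_2X$ throughout the phase. Thus (14)–(16) hold throughout.

By (14) and (15), each step multiplies $F_k$ by at most $1-c\alpha\lambda_k$. This bounds the duration of the phase. The other two bounds in (i) follow by summing (16) and (14). Part (iii) follows from the definition of $t_{k+1}$ and $\|\zeta_{\le k}\|=o(X)$.

For (ii), let $\Delta=\theta^{t_k}-\theta^t$. Sum (16), and use (13) together with $\sqrt{F_k(t)/\lambda_k}\ge\|\theta_k^t-\zeta_k\|$. This gives
$$\|\Delta\|_\circ\le\|\Delta_k\|/\omega_k+o(X).$$
Write $\Delta_k=\|\Delta_k\|u$, where $u$ is a unit vector with $\iota_ku\in E$. For $h\in E$ with $\|h\|=r\le1$, the upper bound in (3) gives
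$$\|\Delta_k\|+\langle\Delta,h\rangle\le\|\Delta\|_\circ\,\|\iota_ku+h\|_*\le\|\Delta_k\|\big(1+\langle D_ku,h\rangle+C\varpi(r)r\big)+o(X).$$
Since $k+L<k_{\max}$, the vector $\Delta-D_k\Delta_k$ lies in $E$. Taking $h$ parallel to it yields
$$\|\Delta-D_k\Delta_k\|\le C\varpi(r)X+o(X)/r .$$
Letting $r\to0$ slowly enough as $Q\to\infty$ proves (ii). ∎

### A.3 Proof of Lemma 3

Let $\psi(y)=\sum_{j\ge0}\gamma^{-j}y_j$. Direct calculation gives $S(p\otimes v)=\gamma\,p\otimes v$ and $\psi(Sy)=\gamma\psi(y)$. So every $y$ splits uniquely and boundedly as $p\otimes v+y'$ with $\psi(y')=0$, and $S$ preserves this splitting.

We claim that $S$ has spectral radius less than $\gamma$ on $\ker\psi$. It suffices to treat scalar sequences, since tensoring with the identity of $\ell_2$ preserves operator norms. The sequences supported on $j<L$ form an invariant subspace. On it, $S$ is a nonnegative matrix, and it is primitive because $m_1,m_L>0$. By Perron–Frobenius, $\gamma$ is a simple eigenvalue there, and all other eigenvalues have smaller modulus. On the quotient by this subspace, $S$ is a shift of norm one. This proves the claim.

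Hence there are $\gamma_1<\gamma$ and an equivalent norm $|\cdot|$ on $\ker\psi$ with $|Sy'|\le\gamma_1|y'|$. Split $y^k=p\otimes v^k+(y^k)'$ and put $a_k=|(y^k)'|/\|v^k\|$. Then $a_1=0$, and as long as $a_k\le1$,
$$a_{k+1}\le\frac{\gamma_1a_k+C\epsilon}{\gamma-C\epsilon}.$$
For small $\epsilon$, induction gives $a_k\le C'\epsilon$ for all $k$. Both conclusions follow. ∎

### A.4 Proof of Lemma 4

Take $Q$ large enough that $C_0^2\lambda_1\le1$, and let $b_k=\max_{s\le r\le t}\lambda_kF_k(r)$. Suppose that $F_k(r+1)>F_k(r)$ for some $r\in[s,t)$. Then (12) gives $J_r\le2C_0\|g^r_{>k}\|$, and so
$$\sqrt{\lambda_kF_k(r+1)}\le\|g^r\|+J_r\le2C_0J_r\le4C_0^2\|g^r_{>k}\| .$$
Moreover, $\|g^r_{>k}\|^2\le\sum_{l>k}b_l$. The maximum defining $b_k$ is attained at time $s$ or just after an increase. Therefore
$$b_k\le\lambda_kF_k(s)+16C_0^4\sum_{l>k}b_l .$$
It follows that $\sum_{l\ge k}b_l\le\lambda_kF_k(s)+C_1\sum_{l>k}b_l$. Backward induction from $k_{\max}$ completes the proof. ∎

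## References

1. Y. Wei, F. Yang, M. J. Wainwright. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. arXiv:1707.01543, 2017.
2. G. Raskutti, M. J. Wainwright, B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *JMLR*, 2014.
3. P. Bühlmann, B. Yu. Boosting with the $L_2$ loss: Regression and classification. *JASA*, 2003.
4. M. J. Wainwright. *High-Dimensional Statistics*. Cambridge, 2019.
5. L. Mason, J. Baxter, P. Bartlett, M. Frean. Boosting algorithms as gradient descent. *NIPS*, 1999.
6. B. Efron, T. Hastie, I. Johnstone, R. Tibshirani. Least angle regression. *Ann. Statist.*, 2004.
7. T. Hastie, J. Taylor, R. Tibshirani, G. Walther. Forward stagewise regression and the monotone lasso. *Electron. J. Statist.*, 2007.
8. T. Zhang, B. Yu. Boosting with early stopping: Convergence and consistency. *Ann. Statist.*, 2005.
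9. Y. Su, J. Li, Y. Liu. When does $\ell_2$-boosting overfit benignly? arXiv:2605.06314, 2026.
10. S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.
11. E. D. Livshitz, V. N. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 2003.
12. J. M. Klusowski, J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
13. T. Vaškevičius, V. Kanade, P. Rebeschini. The statistical complexity of early-stopped mirror descent. arXiv:2002.00189, 2020.
14. T. Wegel, G. Kur, P. Rebeschini. Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426, 2025.
15. R. C. James. Inner products in normed linear spaces. *Bull. AMS*, 1947.
16. P. Zaika, Z. Shumaylov. Non-Euclidean gradient descent has many edges of stability. arXiv:2610.15223, 2026.
17. C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
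18. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
19. R. A. DeVore, V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.
20. A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, 1961.
21. B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 1976.
22. A. Zygmund. *Trigonometric Series*, Vol. I. Cambridge, 1959.
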